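# Tight Concentration Inequalities for Sums of Arbitrary Independent Random Vectors in UMD Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latała's theorem determines the moments of a sum of independent real random variables up to absolute constants, and it underlies the tight sub-Weibull inequalities of Bong and Kuchibhotla. We prove a counterpart for arbitrary independent random vectors in a separable Banach space with the decoupling property. This class contains all separable UMD spaces and $L_1$. For every $p\ge2$, the $L_p$ norm of the sum is attained, up to a factor depending only on the space, by testing against products of functions of single summands. Every upper tail probability of the norm is determined, up to constants in the exponent and in the level, by a relative entropy minimization over product measures. These two results need no moment, symmetry or regularity assumption. For mean zero summands, we deduce explicit moment formulas in $\ell_q$, $1\le q<\infty$, and for symmetric matrices in Schatten norms of order $2\le q<\infty$, with constants depending only on $q$. We also construct a uniformly convex space in which both general results fail. The formulas are applied to a covariance estimation problem with dependent groups.

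**Keywords:** concentration inequality; Latała's theorem; UMD space; decoupling; relative entropy; heavy tails.

## 1 Introduction

The size of a sum of independent real random variables is understood up to constants. Latała [16] proved that

$$
\Big\|\sum_iY_i\Big\|_p\asymp\inf\Big\{\eta>0:\sum_i\log\mathbb E|1+Y_i/\eta|^p\le p\Big\}\tag{1.1}
$$

if the $Y_i$ are independent and either nonnegative with $p\ge1$ or symmetric with $p\ge2$. Tail probabilities were described by Hitczenko and Montgomery-Smith [12]. The constants in (1.1) depend on neither the laws nor $p$, which makes it a source of tight concentration inequalities. Bong and Kuchibhotla [3] used it to obtain matching upper and lower bounds for sub-Weibull variables with finite Generalized Bernstein-Orlicz (GBO) norms. See [22] for recent bounds that also involve the variance.

Statistical errors are often norms of sums of random vectors. The application in [3] is an example: it concerns the Euclidean norm of a vector of estimation errors, and its analysis relies on the independence of the coordinates. Results for vector sums fall into three groups.

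- Inequalities of Talagrand type [23, 1] and martingale inequalities [21] are very general, but they are only upper bounds. For $n$ orthonormal vectors with random signs, Talagrand's inequality bounds the $L_p$ norm by a quantity of order at least $\sqrt n+p/\log p$, although the norm of the sum is always $\sqrt n$.
- Rosenthal inequalities in commutative and noncommutative $L_q$ spaces [14, 8] are two-sided, but their constants depend on $p$. They therefore do not determine tails.
- Two-sided bounds uniform in $p$ are known for $\sum_i\xi_iv_i$, with fixed vectors $v_i$ and scalars $\xi_i$ that are Rademacher [7] or have regularly growing moments [17].

To our knowledge, no analogue of (1.1) for arbitrary independent vectors has been available in infinite-dimensional spaces such as $L_q$, $q\ne2$.

The geometric condition we need comes from martingale theory. Let $(g_k)_{k\le n}$ be a bounded martingale difference sequence in a separable Banach space $(\mathcal B,|\cdot|)$, with filtration $(\mathcal G_k)$. A *decoupled copy* is a sequence $(g_k')$ that is conditionally independent given $\mathcal G_n$, where $g'_k$ has the conditional law of $g_k$ given $\mathcal G_{k-1}$. Let $\kappa(\mathcal B)$ be the least constant $\kappa\ge1$ such that always

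$$
\mathbb E\Big|\sum_kg_k\Big|^2\le\kappa^2\,\mathbb E\Big|\sum_kg_k'\Big|^2.\tag{1.2}
$$

The space has the *decoupling property* if $\kappa(\mathcal B)<\infty$. Hilbert spaces have $\kappa=1$. By theorems of Hitczenko and McConnell, every space with unconditional martingale differences (UMD) has the property; see [20] and [13, Section 4.4]. This covers $L_q$ spaces and Schatten classes with $1<q<\infty$, and mixed norms built from them. Cox and Veraar [6] showed that $L_1$ has it too.

In this paper we show that in such a space, every large deviation of a sum can be produced, up to constants, by changing the laws of the summands while keeping them independent. This gives two-sided moment bounds (Theorem 2.1) and tail bounds (Theorem 2.3) for arbitrary laws. It also turns known formulas for one fixed moment into formulas for all moments (Theorem 2.2). Uniform convexity and smoothness cannot replace the decoupling property (Theorem 2.4).

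The proof has a simple outline. Conditioning on a deviation makes the summands dependent. The chain rule splits the relative entropy of the conditioned law among its transition kernels, as in the control representation of Dupuis and Ellis [9]. Freezing the kernels along a trajectory gives a random product measure with the same expected relative entropy. Under this measure the summands form a decoupled copy of the conditioned sequence, so (1.2) shows that the deviation survives. The truncation in the last step follows the treatment of tangent sequences in [15].

Reduction to product measures is also the aim of nonlinear large deviation theory [5, 10, 2]. That theory gives sharp leading terms when the gradient has low complexity. We lose constant factors and need no such condition.

## 2 Main Results

Let $X_1,\dots,X_n$ be independent random vectors in a separable real Banach space $(\mathcal B,|\cdot|)$, and let $S=\sum_iX_i$. Write $P_i$ for the law of $X_i$ and $P=\bigotimes_iP_i$. A *tilt* is a product probability measure $Q=\bigotimes_iQ_i$ on $\mathcal B^n$. Its *cost* is the relative entropy

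$$
D(Q\|P)=\sum_iD(Q_i\|P_i).
$$

The symbols $Q[\cdot]$ and $\mathbb E_Q$ refer to $(X_1,\dots,X_n)\sim Q$.

**Notation.** We write $\|S\|_p=(\mathbb E|S|^p)^{1/p}$, and $p'$ for the conjugate exponent of $p$. The letter $C$ denotes an absolute constant and $C(q)$ a constant depending only on $q$; both may change between lines. The relations $\asymp$ and $\asymp_q$ mean equivalence up to such constants. The $\varepsilon_i$ are independent random signs, independent of everything else. We put $\kappa=\kappa(\mathcal B)$ and $\theta=10^{-3}$.

### 2.1 Optimal Moment Bound

By duality, $\|S\|_p$ is the supremum of $\mathbb E[|S|W]$ over all $W$ with $\|W\|_{p'}\le1$. Our first result says that product test functions suffice. Define

$$
N_p=\sup\Big\{\mathbb E\Big[|S|\prod_{i=1}^nw_i(X_i)\Big]:\ w_i\ge0,\ \|w_i(X_i)\|_{p'}\le1\text{ for all }i\Big\}.
$$

**Theorem 2.1.** *If $\mathcal B$ has the decoupling property, then for all independent $X_1,\dots,X_n$ and all $p\ge2$,*

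$$
N_p\le\|S\|_p\le C\kappa N_p .
$$

Each expectation in $N_p$ is, after normalization, the first moment of a sum of independent vectors. Thus all moments are reduced to first moments.

**Remark.** Suppose that $G\ge0$ is any function of $X_1,\dots,X_n$ with $\mathbb E_Q|S|\le\mathbb E_QG$ for all tilts $Q\ll P$. Theorem 2.1 and Hölder's inequality give $\|S\|_p\le C\kappa\|G\|_p$ for every $p\ge2$.

### 2.2 Explicit Moment Formulas

Let $|\cdot|_q$ denote the $\ell_q$ norm of a vector or the Schatten norm of a matrix. The weak moment of $S$ is

$$
\sigma_p=\sup\Big\{\Big\|\sum_if(X_i)\Big\|_p:\ f\text{ a linear functional of norm at most }1\Big\}.
$$

**Theorem 2.2.** *Let the $X_i$ be independent with mean zero, and let $p\ge2$.*

*(a) Let $2\le q<\infty$, and let $\mathcal B$ be the real symmetric $m\times m$ matrices with the norm $|\cdot|_q$. Put*

$$
\rho_p=\sup_{\Gamma\succeq0,\ |\Gamma|_{(q/2)'}\le1}\Big\|\Big(\sum_i\operatorname{tr}(\Gamma X_i^2)\Big)^{1/2}\Big\|_p,\qquad
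\delta_p=\Big\|\Big(\sum_i|X_i|_q^q\Big)^{1/q}\Big\|_p .
$$

*Then $\|S\|_p\asymp_q\sigma_p+\rho_p+\delta_p$.*

*(b) Let $1\le q\le2$ and $\mathcal B=\ell_q^m$. For $a\in[0,\infty)^m$, put*

$$
h_a(x)=\sum_{l:\,x_l\ne0}x_l^2\,(a_l+|x_l|^q)^{1-2/q},\qquad
\gamma_p=\inf_a\Big\{|a|_1^{1/q}+\Big\|\Big(\sum_ih_a(X_i)\Big)^{1/q}\Big\|_p\Big\}.
$$

*Then $\|S\|_p\asymp_q\sigma_p+\gamma_p$.*

Diagonal matrices in (a) give the formula for $\ell_q^m$ with $q\ge2$. The constants do not depend on $p$, $n$, $m$ or the laws. Every $L_p$ norm on the right involves only a sum of independent *real* variables. For $p\ge\max\{2,q\}$, it is therefore evaluated by (1.1), after symmetrization in the case of $\sigma_p$. If the marginals $f(X_i)$ have bounded GBO norms, [3] bounds $\sigma_p$ directly. The case $q=2$ can also be obtained by expanding $|S|^2$ and decoupling the off-diagonal terms.

### 2.3 Optimal Tail Probability Bound

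For $t>0$, define the least cost of making the deviation $t$ reasonably likely:

$$
K(t)=\inf\big\{D(Q\|P):\ Q\text{ is a tilt and }Q[|S|\ge t]\ge\theta\big\},\qquad\inf\emptyset=\infty .
$$

**Theorem 2.3.** *If $\mathcal B$ has the decoupling property, then for all independent $X_1,\dots,X_n$ and all $t>0$,*

$$
\frac\theta e\exp\Big(-\frac{K(t)}\theta\Big)\le\mathbb P[|S|\ge t]\le\exp\Big(-\frac18K\Big(\frac t{105\kappa}\Big)\Big).
$$

This is a non-asymptotic form of Cramér's theorem that requires no integrability. A single rate function covers Gaussian deviations, Poissonian deviations and those caused by one large summand. The lower bound is the classical change of measure inequality, and the upper bound is the new part.

### 2.4 The Role of the Norm

**Theorem 2.4.** *There is a separable, uniformly convex and 2-uniformly smooth Banach space in which neither*

$$
\|S\|_p\le cN_p\qquad\text{nor}\qquad\mathbb P[|S|\ge t]\le c\exp(-K(t/c)/c)
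$$

*holds with any fixed constant $c$, even for bounded symmetric summands.*

The examples are finite-dimensional, so they embed with distortion at most $2$ into spaces $\ell_\infty^m$. Hence Theorems 2.1 and 2.3 have no dimension-free version for the maximum norm or the operator norm. The following weaker reduction, which extends the weak-strong comparison for Rademacher series in [7], holds in every space.

**Proposition 2.5.** *Let the $X_i$ be independent with mean zero in any separable Banach space, and let $R=\mathbb E_\varepsilon|\sum_i\varepsilon_iX_i|$. For $p\ge1$,*

$$
\max\{\sigma_p,\tfrac12\|R\|_p\}\le\|S\|_p\le2\sigma_p+3\|R\|_p .
$$

## 3 Application

Suppose that $n$ independent and identically distributed units are each observed in $m$ sessions. Unit $k$ yields mean zero vectors $X_k^{(1)},\dots,X_k^{(m)}\in\mathbb R^d$ with covariance matrices $\Sigma^{(1)},\dots,\Sigma^{(m)}$. Let $\widehat\Sigma^{(l)}=n^{-1}\sum_kX_k^{(l)}X_k^{(l)\top}$, and consider

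$$
T_q=\max_{i,j\le d}\Big(\sum_{l=1}^m\big|\widehat\Sigma_{ij}^{(l)}-\Sigma_{ij}^{(l)}\big|^q\Big)^{1/q}.
$$

The statistic $T_2^2$ is the leading error term in the graphical model problem of [3]. The argument there uses independent sessions and sub-Gaussian entries, and its lower bound needs a further assumption on the tails. We allow arbitrary laws and arbitrary dependence between sessions.

Let $V^{ij}=(X^{(l)}_{1,i}X^{(l)}_{1,j}-\Sigma^{(l)}_{ij})_{l\le m}$. For a real random variable $Y$ and $1\le r\le p$, put

$$
\mathcal L_r(Y)=\sup\Big\{\Big(\frac ps\Big)^{1/r}\Big(\frac np\Big)^{1/s}\|Y\|_s:\ \max\{2,r,p/n\}\le s\le p\Big\}.
$$

**Theorem 3.1.** *For $2\le q<\infty$ and $p\ge\max\{q,\log d\}$,*

$$
\|T_q\|_p\asymp_q\frac1n\max_{i,j}\Big\{\sup_u\mathcal L_1\big(\langle u,V^{ij}\rangle\big)+\sup_w\mathcal L_2\Big(\Big(\sum_lw_l(V_l^{ij})^2\Big)^{1/2}\Big)+\mathcal L_q\big(|V^{ij}|_q\big)\Big\},
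$$

*where $|u|_{q'}\le1$, $w\ge0$ and $|w|_{(q/2)'}\le1$.*

For example, let $0<\alpha\le1$ and $1\le B\le\sqrt m$. Suppose that, for all $i,j$, all $s\ge2$ and all unit vectors $u$,

$$
\|\langle u,V^{ij}\rangle\|_s\le s^{1/\alpha},\qquad\big\||V^{ij}|_2\big\|_s\le\sqrt m+Bs^{1/\alpha}.
$$

Then for $p\ge\max\{2,\log d\}$, with probability at least $1-e^{-p}$,

$$
T_2^2\le C(\alpha)\Big(\frac{m+p}n+\frac{B^2p^{2/\alpha}}{n^2}\Big).\tag{3.1}
$$

Independent sessions with sub-Gaussian entries correspond, after rescaling, to $\alpha=B=1$. In that case (3.1) is the rate found in [3].

## 4 Discussion

In spaces with the decoupling property, we have reduced moments and upper tails of arbitrary independent sums to the typical size of such sums under product measures. We made no attempt to optimize the absolute constants, and those in the moment bounds are very large.

Two questions remain. First, we do not know whether the conclusion of Theorem 2.1 implies the decoupling property. The space in Theorem 2.4 is necessarily not UMD; uniformly convex lattices without UMD were first constructed by Bourgain [4]. Second, it would be useful to find the best dependence on the dimension in Theorem 2.1 for the operator norm.

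## 5 Proofs

### 5.1 Preliminary Lemmas

Put $M_p=\|\max_i|X_i|\|_p$, and let $\mathcal Q_p$ be the set of tilts of cost at most $24p$. For symmetric summands we use Lévy's inequality [18, Proposition 2.3],

$$
\mathbb P[\max_i|X_i|>t]\le2\,\mathbb P[|S|>t].
$$

The following three lemmas hold in every separable Banach space. They are proved in Section 5.4.

**Lemma 5.1.** *If $p\ge2$, $u\ge0$ and $\mathbb P[|S|>u]\le(16\cdot3^p)^{-1}$, then $\|S\|_p\le13(u+M_p)$.*

We note that $e^{-3p}\le(16\cdot3^p)^{-1}$ for $p\ge2$.

**Lemma 5.2.** *If $Q(A)\ge\theta$, then $P(A)\ge(\theta/e)\exp(-D(Q\|P)/\theta)$.*

**Lemma 5.3.** *Let $p\ge2$, $r\ge1$ and $T=\sum_if_i(X_i)$, where the $f_i$ take values in a separable Banach space and $|f_i(X_i)|\le b^r$ almost surely. For every $Q\in\mathcal Q_p$,*

$$
(\mathbb E_Q|T|^2)^{1/(2r)}\le C\big(b+\||T|^{1/r}\|_p\big).
$$

### 5.2 Proofs for Main Results

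Theorems 2.1–2.3 rest on the following statement.

**Proposition 5.4.** *Let $\kappa<\infty$, let $s,t>0$, and suppose that $\mathbb P[|S|\ge t]\ge e^{-s}$. Then there is a tilt $Q$ such that*

$$
D(Q\|P)\le8s,\qquad\frac{dQ_i}{dP_i}\le8e^s\ \text{ for all }i,\qquad Q\Big[|S|\ge\frac t{105\kappa}\Big]\ge\theta .
$$

*Proof. Step 1: the conditioned law.* Let $A=\{x\in\mathcal B^n:|\sum_ix_i|\ge t\}$ and $\mu=P(\cdot\mid A)$. Define

$$
L_k(x)=P(A)^{-1}\int1_A\,dP_{k+1}\cdots dP_n .
$$

This function depends only on $x_1,\dots,x_k$. We have $L_0=1$, $0\le L_k\le e^s$ and $d\mu=L_n\,dP$. Put

$$
w_k^x(y)=\frac{L_k(x_1,\dots,x_{k-1},y)}{L_{k-1}(x)},\qquad c_k(x)=\int w_k^x\log w_k^x\,dP_k\ge0,
$$

with $w_k^x\equiv1$ when $L_{k-1}(x)=0$. Then $w_k^x$ is a probability density with respect to $P_k$. Both $w_k^x$ and $c_k(x)$ depend on $x$ only through $x_1,\dots,x_{k-1}$. Since

$$
\mathbb E_\mu c_k=\mathbb E_P[L_k\log L_k]-\mathbb E_P[L_{k-1}\log L_{k-1}],
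$$

we obtain

$$
\mathbb E_\mu\sum_kc_k=\log\frac1{P(A)}\le s.\tag{5.1}
$$

*Step 2: stopping.* Call step $k$ *active* at $x$ if

$$
c_1(x)+\dots+c_k(x)\le8s\qquad\text{and}\qquad\min_{j<k}L_j(x)\ge1/8 .
$$

This condition depends only on $x_1,\dots,x_{k-1}$, and the active steps form an initial segment. Let $Q_k^x=w_k^xP_k$ if step $k$ is active, and let $Q_k^x=P_k$ otherwise. For every $x$, the tilt $Q^x=\bigotimes_kQ_k^x$ has cost at most $8s$, and its coordinate densities are at most $8e^s$.

Let $\nu$ be the law on $\mathcal B^n$ with transition kernels $Q_k^x$. Let $F$ be the event that all steps are active. On $F$, the density of $\nu$ is $\prod_kw_k^x(x_k)=L_n(x)$, so $\nu$ and $\mu$ agree there.

By (5.1), $\mu[\sum_kc_k>8s]\le1/8$. If $J$ is the first index with $L_J<1/8$, then

$$
\mu[J=j]=\mathbb E_P[L_j1_{\{J=j\}}]\le P[J=j]/8 .
$$

Summing over $j$ shows that $\mu[\min_jL_j<1/8]\le1/8$. Therefore

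$$
\nu(A)\ge\nu(A\cap F)=\mu(F)\ge3/4.\tag{5.2}
$$

*Step 3: decoupling.* Put $\tau=t/(105\kappa)$. Suppose, for a contradiction, that $Q^x[|S|\ge\tau]<\theta$ for every $x$.

Fix $x$. Let $U,U'$ be independent with law $Q^x$, and put $V_k=U_k-U_k'$. The $V_k$ are independent and symmetric, and $\mathbb P[|\sum_kV_k|>2\tau]\le2\theta$. Lévy's inequality gives $\mathbb P[\max_k|V_k|>2\tau]\le4\theta$. By independence,

$$
\sum_k\mathbb P[|V_k|>2\tau]\le-\log(1-4\theta)\le5\theta.\tag{5.3}
$$

The sum of the truncated vectors $V_k1_{\{|V_k|\le2\tau\}}$ has norm greater than $2\tau$ with probability at most $6\theta\le1/144$. Lemma 5.1 with $p=2$ gives

$$
\Big\|\sum_kV_k1_{\{|V_k|\le2\tau\}}\Big\|_2\le52\tau.\tag{5.4}
$$

Now let $Y\sim\nu$ and, given $Y$, let $Z\sim Q^Y$. Put $\mathcal G_k=\sigma(Y_j,Z_j:j\le k)$. Given $\mathcal G_{k-1}$, the vectors $Y_k$ and $Z_k$ are independent with common law $Q_k^Y$. Hence

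$$
g_k=(Y_k-Z_k)1_{\{|Y_k-Z_k|\le2\tau\}}
$$

is a bounded, conditionally symmetric martingale difference sequence. Given $\mathcal G_n$, its decoupled copy is distributed as the sequence of truncated vectors in (5.4) with $x=Y$. By (1.2), $\|\sum_kg_k\|_2\le52\kappa\tau$.

Consider the following three events.

- The event $|\sum_kg_k|>104\kappa\tau$ has probability at most $1/4$, by Chebyshev's inequality.
- The event that $g_k\ne Y_k-Z_k$ for some $k$ has probability at most $5\theta$. This follows by conditioning the $k$th term of a union bound on $\mathcal G_{k-1}$ and using (5.3).
- The event $|\sum_kZ_k|\ge\tau$ has probability at most $\theta$, by our supposition.

Outside these events, $|\sum_kY_k|<104\kappa\tau+\tau\le t$. Thus $\nu(A)\le1/4+6\theta$, which contradicts (5.2). Some $Q^x$ therefore has all three required properties. ∎

We record a consequence. *For $p\ge2$, there is $Q\in\mathcal Q_p$, with coordinate densities at most $8e^{3p}$, such that*

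$$
\|S\|_p\le13M_p+C\kappa\,\mathbb E_Q|S|.\tag{5.5}
$$

Indeed, let $u\ge0$ be the least number with $\mathbb P[|S|>u]\le e^{-3p}$. Lemma 5.1 gives $\|S\|_p\le13(u+M_p)$. If $u=0$, take $Q=P$. Otherwise $\mathbb P[|S|\ge u]\ge e^{-3p}$, and Proposition 5.4 with $s=3p$ provides $Q$ with $\mathbb E_Q|S|\ge\theta u/(105\kappa)$.

**Proof of Theorem 2.1.** The lower bound is Hölder's inequality.

For the upper bound, we first symmetrize. Let $(X_i')$ be an independent copy of $(X_i)$, with sum $S'$. Then

$$
\|S\|_p\le\mathbb E|S|+\|S-S'\|_p\le N_p+\|S-S'\|_p .
$$

If $\|w_i(X_i-X_i')\|_{p'}\le1$, then the conditional expectations of $w_i(X_i-X_i')$ given $X_i$, and given $X_i'$, are admissible in $N_p$. Since $|S-S'|\le|S|+|S'|$, the quantity $N_p$ for the sequence $(X_i-X_i')$ is at most twice that for $(X_i)$. We may thus assume that the $X_i$ are symmetric. It remains to bound both terms of (5.5).

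*The tilted mean.* Put $\beta=p'-1=1/(p-1)$ and $B=8e^{3p}$. For $0\le w\le B$,

$$
w^{p'}-1-p'(w-1)\le p'\beta B^\beta\,(w\log w-w+1).
$$

To see this, note that both sides vanish with their first derivatives at $w=1$, and compare second derivatives. Applying the inequality to $w_i=dQ_i/dP_i$ gives

$$
\log\|w_i(X_i)\|_{p'}\le\frac{\mathbb Ew_i(X_i)^{p'}-1}{p'}\le\beta B^\beta D(Q_i\|P_i).
$$

Since $\beta\le2/p$ and $B^\beta\le8e^6$, the sum of these bounds is at most an absolute constant. Hence

$$
\mathbb E_Q|S|\le N_p\prod_i\|w_i(X_i)\|_{p'}\le CN_p .
$$

*The maximum.* Take $\lambda>0$ with $2\lambda^p<M_p^p$. Since $M_p^p\le\lambda^p+\sum_i\mathbb E|X_i|^p1_{\{|X_i|>\lambda\}}$, there is $b<\infty$ with

$$
H:=\sum_i\mathbb E(|X_i|/\lambda)^p1_{\{\lambda<|X_i|\le b\}}\ge1 .
$$

Put $\varphi_i=H^{-1/p'}(|X_i|/\lambda)^{p-1}1_{\{\lambda<|X_i|\le b\}}$ and $W_i=\max\{1,\varphi_i\}$. Then

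$$
\sum_i\mathbb E\varphi_i^{p'}=1,\qquad\sum_i\mathbb E|X_i|\varphi_i\ge\lambda,\qquad\prod_i\|W_i\|_{p'}\le e .
$$

We claim that $\mathbb E[\max_i|X_i|\prod_jW_j]\ge\lambda/3$. If $\sum_i\mathbb P[|X_i|>\lambda]>1/2$, this follows from $W_j\ge1$ and $1-e^{-1/2}>1/3$. Otherwise, restrict the expectation to the disjoint events on which exactly one summand has norm greater than $\lambda$. This gives the lower bound $\frac12\sum_i\mathbb E|X_i|\varphi_i\ge\lambda/2$.

Under the probability measure proportional to $\prod_jW_j\,dP$, the summands are still independent and symmetric. Lévy's inequality therefore gives $\mathbb E[|S|\prod_jW_j]\ge\lambda/6$. Thus $\lambda\le6eN_p$, and so $M_p\le CN_p$. ∎

**Proof of Theorem 2.2.** Replacing $X_i$ by $\varepsilon_iX_i$ changes $\|S\|_p$ and $\sigma_p$ by factors of at most $2$, and it does not change the other quantities. We therefore assume symmetry. In both parts, $\kappa\le C(q)$.

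*Lower bound in (a).* Clearly $\sigma_p\le\|S\|_p$. For fixed symmetric matrices $x_i$ and admissible $\Gamma$, Jensen's inequality gives

$$
\sum_i\operatorname{tr}(\Gamma x_i^2)\le\Big|\sum_ix_i^2\Big|_{q/2}\le\mathbb E\Big|\sum_i\varepsilon_ix_i\Big|_q^2 .
$$

The Clarkson–McCarthy inequality gives $\sum_i|x_i|_q^q\le\mathbb E|\sum_i\varepsilon_ix_i|_q^q$. By Kahane's inequality, the $q$th root of the right side is at most $C(q)\|\sum_i\varepsilon_ix_i\|_2$. Substituting $x_i=X_i$ and taking $L_p$ norms yields $\rho_p+\delta_p\le C(q)\|S\|_p$.

*Two inequalities for (b).* Let $Z_l=\sum_iX_{il}^2$ and $G=\sum_lZ_l^{q/2}$. For every $a$,

$$
G\le|a|_1+2\sum_ih_a(X_i).\tag{5.6}
$$

Indeed, if $Z_l^{q/2}>a_l$, then $a_l+|X_{il}|^q\le2Z_l^{q/2}$. Since $-1\le1-2/q\le0$, coordinate $l$ then contributes at least $Z_l^{q/2}/2$ to $\sum_ih_a(X_i)$.

Conversely, let $Q$ be a tilt with bounded support, and take $a_l=\mathbb E_QZ_l^{q/2}$. Then

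$$
|a|_1+\mathbb E_Q\sum_ih_a(X_i)\le2\,\mathbb E_QG.\tag{5.7}
$$

To prove this, use subadditivity of $z\mapsto z^{q/2}$ to write

$$
Z_l^{q/2}\ge\sum_{i:\,X_{il}\ne0}X_{il}^2\big(|X_{il}|^q+(Z_l-X_{il}^2)^{q/2}\big)^{1-2/q}.
$$

The variable $(Z_l-X_{il}^2)^{q/2}$ is independent of $X_{il}$ and has mean at most $a_l$. Each summand is convex and nonincreasing in this variable. Jensen's inequality and summation over $l$ give (5.7).

*Truncation.* We have $M_p\le2\|S\|_p$ by Lévy's inequality. Also $M_p\le\delta_p$ in (a), and $M_p\le2\gamma_p$ in (b) by (5.6). We may thus assume $0<M_p<\infty$.

Put $b=e^3M_p$ and $\bar X_i=X_i1_{\{|X_i|\le b\}}$. With probability at least $1-e^{-3p}$, no summand is changed. Lemma 5.1 with $u=0$, applied in $\mathcal B$ and in $\ell_q^n$, gives

$$
\Big\|\sum_i(X_i-\bar X_i)\Big\|_p\le13M_p,\qquad\Big\|\Big(\sum_i|X_i-\bar X_i|^q\Big)^{1/q}\Big\|_p\le13M_p .
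$$

Since $h_a(x)\le|x|_q^q$, truncation changes each of $\|S\|_p$, $\sigma_p$ and $\gamma_p$ by at most $13M_p$. It does not increase $\rho_p$ or $\delta_p$. It now suffices to prove the remaining inequalities for symmetric summands with $|X_i|\le b$, allowing an additive error $C(q)b$.

*Upper bounds.* Take $Q$ from (5.5). Lemma 5.3 with $r=1$ gives

$$
|\mathbb E_QS|=\sup_f\mathbb E_Qf(S)\le C(b+\sigma_p).
$$

It remains to bound $\mathbb E_Q|S-\mathbb E_QS|$.

In (a), the noncommutative Rosenthal inequality [14, Theorem 2.1] states that independent mean zero symmetric matrices $Y_i$ satisfy

$$
\Big(\mathbb E\Big|\sum_iY_i\Big|_q^q\Big)^{1/q}\le C(q)\Big(\Big|\sum_i\mathbb EY_i^2\Big|_{q/2}^{1/2}+\Big(\sum_i\mathbb E|Y_i|_q^q\Big)^{1/q}\Big).
$$

Apply it under $Q$ to $Y_i=X_i-\mathbb E_QX_i$. We have $\mathbb E_QY_i^2\preceq\mathbb E_QX_i^2$ and $\mathbb E_Q|Y_i|_q^q\le2^q\mathbb E_Q|X_i|_q^q$. By duality,

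$$
\mathbb E_Q|S-\mathbb E_QS|\le C(q)\Big(\sup_\Gamma\Big(\mathbb E_Q\sum_i\operatorname{tr}(\Gamma X_i^2)\Big)^{1/2}+\Big(\mathbb E_Q\sum_i|X_i|_q^q\Big)^{1/q}\Big).
$$

Lemma 5.3 with $r=2$ and $r=q$ bounds this by $C(q)(b+\rho_p+\delta_p)$.

In (b), symmetrization and Jensen's inequality give $\mathbb E_Q|S-\mathbb E_QS|\le2(\mathbb E_QG)^{1/q}$. By (5.6) and Lemma 5.3 with $r=q$, this is at most $C(b+\gamma_p)$.

*Lower bound in (b).* Let $Q\in\mathcal Q_p$, and let $\widetilde Q$ be the law of $(\varepsilon_iX_i)$ under $Q$. Since each $P_i$ is symmetric and relative entropy is convex, $\widetilde Q\in\mathcal Q_p$. Khintchine's inequality and Lemma 5.3 give

$$
\mathbb E_QG\le C\,\mathbb E_{\widetilde Q}|S|^q\le C(b+\|S\|_p)^q.\tag{5.8}
$$

The left side of (5.7), as a function of a general $a$, is continuous and convex on the cube $[0,nb^q]^m$. This cube contains the choice of $a$ made in (5.7). The same expression is affine in $(Q_1,\dots,Q_n)$, and the tuples of cost at most $24p$ form a convex set. By the minimax theorem [11], (5.7) and (5.8), there is a single $a$ with

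$$
|a|_1+\sup_{Q\in\mathcal Q_p}\mathbb E_Q\sum_ih_a(X_i)\le C(b+\|S\|_p)^q .
$$

Apply (5.5) in $\mathbb R$ to the variables $h_a(X_i)\in[0,b^q]$. A tilt of their laws lifts to a tilt of $P$ with the same cost. Thus $\|\sum_ih_a(X_i)\|_p\le C(b+\|S\|_p)^q$. The same bound holds for the $L_{p/q}$ norm, so $\gamma_p\le C(b+\|S\|_p)$. Finally, $\sigma_p\le\|S\|_p$. ∎

**Proof of Theorem 2.3.** The lower bound is Lemma 5.2. The upper bound is trivial if $\mathbb P[|S|\ge t]=0$. If this probability is $1$, then $K(t/(105\kappa))=0$. Otherwise, Proposition 5.4 with $s=-\log\mathbb P[|S|\ge t]$ gives $K(t/(105\kappa))\le8s$. ∎

Theorem 2.4 is proved in Section 6.

**Proof of Proposition 2.5.** The lower bound follows from symmetrization and Jensen's inequality.

For the upper bound, put $S_\pm=\sum_{i:\varepsilon_i=\pm1}X_i$ and fix $\eta>0$. From a countable norming family, choose a functional $f$ of norm at most $1$, depending measurably on $S_+$, with $f(S_+)\ge|S_+|-\eta$. Then

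$$
|S|\le2|S_+|+|S_+-S_-|\le2\eta+2|f(S_-)|+3\Big|\sum_i\varepsilon_iX_i\Big| .
$$

Average over the signs and take $L_p$ norms to get $\|S\|_p\le2\eta+2\|f(S_-)\|_p+3\|R\|_p$. Conditionally on the signs and on $S_+$, the functional $f$ is fixed and $S_-$ is a subsum of independent mean zero vectors. Hence $\|f(S_-)\|_p\le\sigma_p$. Let $\eta\to0$. ∎

### 5.3 Proof for Application

**Proof of Theorem 3.1 and (3.1).** Since $p\ge\log d$, the $L_p$ norm of a maximum of $d^2$ nonnegative variables is within a factor $e^2$ of the largest of their $L_p$ norms. For each pair $(i,j)$, apply Theorem 2.2(a) to diagonal matrices.

Latała's formula for identically distributed summands [16, Corollaries 1 and 2] reads

$$
\Big\|\sum_{k\le n}Y_k\Big\|_p\asymp\sup\Big\{\frac ps\Big(\frac np\Big)^{1/s}\|Y_1\|_s:\ \max\{s_0,p/n\}\le s\le p\Big\}.
$$

Here $p\ge s_0$, with $s_0=1$ for nonnegative variables and $s_0=2$ for symmetric ones. The symmetric case evaluates $\sigma_p$ in terms of $\mathcal L_1$. The nonnegative case, with exponents $p/2$ and $p/q$, evaluates $\rho_p$ and $\delta_p$ in terms of $\mathcal L_2$ and $\mathcal L_q$. This proves the theorem.

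For $c\ge0$ and $2\le s\le p$, we have

$$
(n/p)^{1/s}s^c\le C(c)\big(\sqrt{n/p}+p^c\big).
$$

This is immediate if $s\ge\log(n/p)$ or $s\le4$. In the remaining case, use $x^{1/4}(\log x)^c\le C(c)\sqrt x$ for $x\ge1$. Also, $(p/s)^{1/2}(n/p)^{1/s}\le\sqrt n$ for $s\ge\max\{2,p/n\}$. Under the hypotheses of (3.1), these bounds give

$$
n\|T_2\|_p\le C(\alpha)\big(\sqrt{np}+\sqrt{nm}+Bp^{1/\alpha}\big).
$$

Markov's inequality completes the proof. ∎

### 5.4 Proof of Lemmas

**Proof of Lemma 5.1.** We use the following form of the Hoffmann-Jørgensen inequality [18, Proposition 6.8]. If the $V_i$ are independent and symmetric, and $\mathbb P[|\sum_iV_i|>v]\le(8\cdot3^p)^{-1}$, then

$$
\mathbb E\Big|\sum_iV_i\Big|^p\le2\cdot3^p\big(\mathbb E\max_i|V_i|^p+v^p\big).
$$

Take $V_i=X_i-X_i'$ and $v=2u$. This gives $\|S-S'\|_p\le6\cdot2^{1/p}(M_p+u)$. Since $\mathbb P[|S'|\le u]\ge1/2$, we also have $\|(|S|-u)_+\|_p\le2^{1/p}\|S-S'\|_p$. The claim follows from $2^{2/p}\le2$. ∎

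**Proof of Lemma 5.2.** Put $z=Q(A)$. By data processing,

$$
D(Q\|P)\ge z\log\frac z{P(A)}+(1-z)\log(1-z)\ge z\log\frac z{eP(A)}.
$$

Hence $P(A)\ge(z/e)e^{-D(Q\|P)/z}$, and the right side increases with $z$. ∎

**Proof of Lemma 5.3.** Let $u=C_0\||T|^{1/r}\|_p$. Then $P[|T|>u^r]\le C_0^{-p}$. For a large absolute constant $C_0$, this is smaller than $(\theta/e)e^{-24p/\theta}$. Lemma 5.2 then shows that $Q[|T|>u^r]<\theta$. Applying Lemma 5.1 under $Q$ with exponent $2$ gives $(\mathbb E_Q|T|^2)^{1/2}\le13(u^r+b^r)$. ∎

## 6 A Uniformly Convex Space in Which the Bounds Fail

We prove Theorem 2.4. Let $\mathcal V$ be the disjoint union of the vector spaces $\mathbb F_2^k$, $k\ge1$. A *clique* is a subset of one $\mathbb F_2^k$ in which $u\cdot v=0$ for all distinct $u,v$. For finitely supported $x\in\mathbb R^{\mathcal V}$, put

$$
|x|=\sup\Big(\sum_j\Big(\sum_{u\in I_j}x_u^2\Big)^2\Big)^{1/4},
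$$

where the supremum is over families of disjoint cliques $I_j$. Let $\mathcal B$ be the completion, with unit vectors $e_u$.

The norm is a supremum of $\ell_4(\ell_2)$ seminorms, so $\mathcal B$ is a 2-convex lattice. Subsets of cliques are cliques, so $|\sum_jx_j|^4\ge\sum_j|x_j|^4$ for disjointly supported vectors. This lower estimate implies 5-concavity. A 2-convex and 5-concave lattice has an equivalent norm that is uniformly convex and 2-uniformly smooth [19, Sections 1.d and 1.f]. Renorming affects only constants, so we work with $|\cdot|$.

Fix $n\ge2$. Let $U_1,\dots,U_n$ be independent and uniform on $\mathbb F_2^k$, and put $X_i=\varepsilon_ie_{U_i}$. For $I\subset\{1,\dots,n\}$, let $A_I$ be the event that $U_i\cdot U_j=0$ for all distinct $i,j\in I$. If $B\ge1$ and $0\le W_i=w_i(X_i)\le B$, then

$$
\Big|\mathbb E\Big[1_{A_I}\prod_iW_i\Big]-2^{-\binom{|I|}2}\prod_i\mathbb EW_i\Big|\le B^n2^{-k/2}.\tag{6.1}
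$$

To see this, expand

$$
1_{A_I}=\prod_{\{i,j\}\subset I}\frac{1+(-1)^{U_i\cdot U_j}}2 .
$$

In each nonconstant term, choose one factor $(-1)^{U_i\cdot U_j}$ and condition on everything except $U_i$ and $U_j$. The other factors, including the weights, form a product of a function of $U_i$ and a function of $U_j$, bounded by $B^n$. The Hadamard matrix $((-1)^{u\cdot v})$ has operator norm $2^{k/2}$, and (6.1) follows.

Two of the $U_i$ coincide with probability at most $n^22^{-k}$. Taking $W_i=1$ in (6.1), we see that for large $k$ the $U_i$ are distinct and form a clique with probability at least $2^{-n^2}$. Hence

$$
\mathbb P[|S|\ge\sqrt n]\ge2^{-n^2},\qquad\|S\|_{n^2}\ge\sqrt n/2.\tag{6.2}
$$

Now fix $\Lambda>0$, and consider weights $W_i=w_i(X_i)\ge0$ with $\mathbb EW_i\le1$ and $\mathbb EW_i\log^+W_i\le\Lambda$. Put $r=\lceil4\log_2n\rceil+1$, so that $2^{-\binom r2}\le n^{-2r}$. We always have $|S|\le n$. If the $U_i$ are distinct and no $A_I$ with $|I|=r$ occurs, then $|S|^4\le nr$.

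Truncate the weights at $B>1$, using $\mathbb EW_i1_{\{W_i>B\}}\le\Lambda/\log B$. Then (6.1) and a union bound give

$$
\mathbb E\Big[|S|\prod_iW_i\Big]\le(nr)^{1/4}+n^{r+1}\big(n^{-2r}+B^n2^{-k/2}\big)+n^3B^n2^{-k}+\frac{n^2\Lambda}{\log B}.
$$

Choose $B$ large and then $k$ large. Uniformly over all such weights,

$$
\mathbb E\Big[|S|\prod_iW_i\Big]\le(nr)^{1/4}+2.\tag{6.3}
$$

The weights admissible in $N_p$ satisfy these conditions with $\Lambda=p$, because $w\log^+w\le(p-1)w^{p'}$. For $p=n^2$, (6.2) and (6.3) give

$$
\frac{\|S\|_p}{N_p}\ge\frac{\sqrt n}{2(nr)^{1/4}+4},
$$

which tends to infinity with $n$. The moment bound therefore fails.

The coordinate densities of any tilt of cost at most $\Lambda-1$ also satisfy the conditions. By (6.3) and Markov's inequality, $K(t)\ge\Lambda-1$ whenever $t>((nr)^{1/4}+2)/\theta$. Given $c$, choose $n$ so large that $t=\sqrt n/c$ is in this range. Then choose $\Lambda$ with $c\,e^{-(\Lambda-1)/c}<2^{-n^2}$, and finally choose $k$ large. By (6.2), the tail bound fails as well. ∎
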